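# Optimal thresholding of a multilayer network costs at most a factor π/2 in the number of layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex network is often reduced to one unweighted network by summing its $L$ layers and thresholding the result. For two equal communities, Taylor, Shai, Stanley, and Mucha found that thresholding at the mean has the same effect on spectral detectability as dividing $L$ by $\pi/2$, in the limit $L\to\infty$. We prove that, with an optimal threshold, $\pi/2$ is the exact worst case over all numbers of layers and all densities. No other pairwise binary rule beats this threshold, and the exact worst case for thresholding at the mean is $e-1$. The results are information-theoretic. They hold for any number and sizes of communities, provided that a single node pair carries little information, as it does near a detectability limit.

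---

Relational data often take the form of a multiplex network, in which one set of nodes is connected through several layers of edges [1]. Since layers can be redundant, they are frequently merged before analysis [2]. A simple way to obtain an unweighted network is to count the layers in which two nodes are joined and keep the edge if the count reaches a threshold. This step discards information [3], and one would like a guarantee on how much.

Stochastic block models (SBMs) make the question precise, because their communities become undetectable at a sharp limit [4]. Taylor, Shai, Stanley, and Mucha [5] considered $L$ independent layers on $N$ nodes, with two equal communities and edge probabilities $\rho\pm\Delta/2$. From the spectrum of the modularity matrix they obtained the limit

$$NL\Delta=\sqrt{4NL\rho(1-\rho)}\tag{1}$$

for the sum of the layers. They found numerically that the threshold $\lceil\rho L\rceil$ is best for most $\rho$. For this threshold, a normal approximation gave

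$$NL\Delta=\sqrt{2\pi NL\rho(1-\rho)}\tag{2}$$

as $L\to\infty$ at fixed $\rho$.

The two-community limit is now rigorous for one sparse or dense layer [6,7] and for several multilayer models [8]. Layers of unknown assortativity have also been studied [9]. In dense models, channel universality shows that a pairwise observation enters the mutual information only through its Fisher information, up to $o(N)$ [10]. The factor $2/\pi$ for one-bit observations of a Gaussian variable is classical [11], and related constants arise in quantized spectral clustering [12]. For general observations, however, one bit can retain an arbitrarily small fraction of the information [13]. To our knowledge, the worst-case loss from thresholding finitely many layers has not been determined.

We determine it here. We show that Eq. (2) is an upper bound on the detectability limit for every $L$ and $\rho$ if the threshold is chosen optimally, and that this fails for $\lceil\rho L\rceil$. We then show that the same constants apply to arbitrary community structure. This follows from a comparison that holds at finite $N$, treats sparse and dense networks together, and needs no formula for the limit itself.

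We first specify the model. Let $(p_{ij})_{i<j}$ be hidden random edge probabilities in $[p_-,p_+]\subset(0,1)$, with any joint distribution. Let $Z$ be any hidden quantity with finitely many values, such as the labels of some nodes. Given $Z$ and $(p_{ij})$, the entries $A^{(l)}_{ij}$ of the layers are independent Bernoulli variables with means $p_{ij}$. An SBM with labels $c_i$ and block matrix $\Pi$ has $p_{ij}=\Pi_{c_ic_j}$. We set $\Delta=p_+-p_-$, $\rho=(p_++p_-)/2$, and

$$\chi=\frac{L\Delta^2}{\min\{p_-(1-p_-),\,p_+(1-p_+)\}}.\tag{3}$$

The parameter $\chi$ measures how informative one node pair can be. At the limit (1) it is of order $1/N$ whenever the two variances in Eq. (3) are comparable.

A *rule* $g$ is any map, possibly randomized, from the $L$ entries of a pair to one bit $B$. Applying it independently to all pairs gives a *binary aggregate*. Let $S$ be the sum of the entries. When they are independent with mean $p$, we call $\eta_g(p)=\operatorname{Corr}(B,S)^2$ the *efficiency* of the rule, with $\eta_g=0$ if $B$ is constant. It is the fraction of the Fisher information about $p$ that $B$ retains. For the threshold rule $B=\mathbf 1\{S\ge k\}$, with $F_k=\Pr(S\ge k)$, we have

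$$\eta_k(p)=\frac{k^2(1-p)\Pr(S=k)^2}{Lp\,F_k(1-F_k)},\qquad\text{and we set}\qquad \kappa=\max_{1\le k\le L}\eta_k(\rho).\tag{4}$$

An *optimal threshold* is one that attains $\kappa$. It depends only on $L$ and $\rho$. Our first result gives three sharp constants.

**Theorem 1.** *Let $L\ge1$ and $0<\rho<1$.*

*(a) Every rule has $\eta_g(\rho)\le\kappa$, and $\kappa>2/\pi$. Moreover, $\kappa\to2/\pi$ whenever $L\rho(1-\rho)\to\infty$.*

*(b) We have $\eta_{\lceil\rho L\rceil}(\rho)>1/(e-1)$. This value is approached when $\rho=1/L$ and $L\to\infty$.*

*(c) If the entries instead have arbitrary means $\rho_1,\dots,\rho_L\in(0,1)$, the threshold $\lceil\sum_l\rho_l\rceil$ has efficiency at least $1/2$. No choice of rule guarantees a larger constant.*

Three layers already distinguish (a) from (b). For $L=3$ and $\rho=1/3$, thresholding at the mean gives $\eta_1=12/19<2/\pi$, whereas $\eta_2=24/35>2/\pi$.

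We next show that a thresholded network of efficiency $\eta$ is worth $\eta L$ unaggregated layers. For real $\ell\ge0$, let $\mathcal M_\ell$ consist of $\lfloor\ell\rfloor$ layers and one further layer in which each entry is revealed independently with probability $\ell-\lfloor\ell\rfloor$. We write $I$ for mutual information.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\hat{\mathbf A}$ be the aggregate for an optimal threshold or for $\lceil\rho L\rceil$, and let $\eta$ be that threshold's efficiency at $\rho$. If $C\chi^{1/3}\le\gamma\le1/2$, then*

$$I(Z;\mathcal M_{(\eta-\gamma)L})-E\;\le\; I(Z;\hat{\mathbf A})\;\le\; I(Z;\mathcal M_{(\eta+\gamma)L})+E,\tag{5}$$

*where $E=CN^2\chi^2/\gamma$. The upper bound holds for every binary aggregate with $\kappa$ in place of $\eta$. If all $p_{ij}$ lie in $\{p_-,p_+\}$, one can take $E=0$.*

The case $E=0$ includes planted partitions with a growing number of communities, unequal sizes, or a single small community. The proof treats one pair at a time, so it also allows a different known interval for each pair. With each pair thresholded optimally and $\chi$ maximized over pairs, the lower bound then holds with $2/\pi$ in place of $\eta$. This covers degree-corrected models with known weights, in which the expected counts may range over many scales.

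For a general block matrix, $E$ stays bounded when $\chi=O(1/N)$, which is enough to transfer detectability. We call communities *undetectable* if $I(c_1,c_2;\text{data})\to0$ as $N\to\infty$, and *detectable* if its lower limit is positive.

**Corollary.** *Let the labels be independent with a fixed distribution on $K$ communities. Let $L$ and $\Pi$ depend on $N$, with $\chi=O(1/N)$, and fix $0<\gamma\le1/2$. If the communities are detectable from $\mathcal M_{(\kappa-\gamma)L}$, they are detectable from the optimally thresholded network. If they are undetectable from $\mathcal M_{(\kappa+\gamma)L}$, they are undetectable from every binary aggregate.*

Finally, we return to the setting of Ref. [5], where the limit is explicit.

**Theorem 3.** *Let the labels be independent and uniform on two communities, with edge probability $p_+$ within communities and $p_-$ between them. Let $L$ and $p_\pm$ depend arbitrarily on $N$, with $\lambda=NL\Delta^2/[4\rho(1-\rho)]$ bounded. The communities are detectable from the optimally thresholded network if $\liminf\kappa\lambda>1$. They are undetectable from every binary aggregate if $\limsup\kappa\lambda<1$. In the same sense, the limit is $\lambda=1$ for the full multiplex network and $\eta_{\lceil\rho L\rceil}(\rho)\lambda=1$ for thresholding at the mean.*

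The best limit that any binary aggregate attains is therefore

$$NL\Delta^*=\sqrt{4NL\rho(1-\rho)/\kappa}\;<\;\sqrt{2\pi NL\rho(1-\rho)}.\tag{6}$$

For the threshold $\lceil\rho L\rceil$, the smallest constant that can replace $2\pi$ in such a bound is $4(e-1)$. Theorem 1(c) has a similar meaning. Suppose that $L$ and the densities $\rho_l$ are fixed, and that layer $l$ has probability difference $\Delta_l=t\rho_l(1-\rho_l)$, so that the layers share an odds ratio to first order. Then thresholding at the mean raises the critical value of $t$ by a factor of at most $\sqrt2$.

In summary, the large-$L$ loss found in Ref. [5] is the largest loss that optimal thresholding of identically distributed layers can cause near a detectability limit, whatever the community structure. Our results concern independent layers and rules that act on one pair at a time. They compare information and do not address running time. We do not know whether the Gaussian limit remains the worst case when three or more edge weights are allowed. All proofs follow in the Supplemental Material.

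## Supplemental Material

Throughout, $q=1-p$, $V(p)=p(1-p)$, and $\sigma^2=\operatorname{Var}S$. For a bit $B$ we write $F=\mathbb EB$ and $G=\operatorname{Cov}(B,S)$, so its efficiency is $G^2/[\sigma^2V(F)]$. The derivative of $F$ with respect to $\log(p/q)$ is $G$. For the threshold $k$, a telescoping sum gives $G_k=kq\Pr(S=k)$, which yields Eq. (4).

### Efficiency of Thresholds

We prove Theorem 1 using four classical facts. In (ii)–(iv), $S_0$ is binomial with parameters $L$ and $k/L$, where $k$ is an integer with $1\le k\le L/2$, and $S_\infty$ is Poisson with mean $k$.

(i) If $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$, then $1/(12n)-r_n$ is positive and decreasing [14].

(ii) Simmons' inequality states that $\Pr(S_0<k)\ge\Pr(S_0>k)$ [15].

(iii) We have $\Pr(S_0<k)\le\Pr(S_\infty<k)$ and $\Pr(S_0>k)\le\Pr(S_\infty>k)$ [16].

(iv) Define Ramanujan's $\theta_k$ by $\Pr(S_\infty<k)+\theta_k\Pr(S_\infty=k)=1/2$. Then $\theta_k\le\frac13+\frac{4}{135(k+2/21)}$ [17]. In particular, $1-\theta_k\ge0.652$ for $k\ge2$.

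*Thresholds are optimal.* Among bits with a given mean $F$, the covariance $G$ is largest when $B$ selects the largest values of $S$. Such a bit mixes two consecutive thresholds in $\{0,\dots,L+1\}$. The inequality $G\le\sigma\sqrt{\kappa V(F)}$ holds for each threshold, and its right side is concave in $F$. It therefore holds for all bits. Applying it also to $1-B$ gives $\eta_g\le\kappa$.

*The Gaussian limit.* If $\sigma\to\infty$, the central limit theorem and equality of second moments let us couple the standardized $S$ to a standard normal $\xi$ with $L^2$ distance tending to zero. The correlation of any bit with the two variables differs by at most this distance. For $\xi$ the best bits are again thresholds, with efficiency $e^{-z^2}/[2\pi V(\Phi(z))]$, where $\Phi$ is the normal distribution function. Enclosing a square in a disk gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. The maximum is thus $2/\pi$, at $z=0$, and $\kappa\to2/\pi$.

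*Each set $\{p:\eta_k(p)>c\}$, with $c>0$, is an interval.* For $k=1$ this follows from

$$1/\eta_1=\frac1L\sum_{j=0}^{L-1}q^{-j},\tag{S1}$$

and for $k=L$ from the symmetry $\eta_k(p)=\eta_{L+1-k}(1-p)$.

For $1<k<L$, put $p=\sin^2\vartheta$ and $y=dF_k/d\vartheta$. Then $\eta_k=y^2/[4LV(F_k)]$. Also, $y$ is proportional to $\sin^a\vartheta\cos^b\vartheta$, with $a=2k-1\ge3$ and $b=2(L-k)+1\ge3$. Hence

$$y''/y=a(a-1)\csc^2\vartheta+b(b-1)\sec^2\vartheta-(a+b)^2$$

is strictly convex on $(0,\pi/2)$.

The set in question is where $\Psi=y^2-4LcV(F_k)$ is positive. We have $\Psi'=2yH$, with $H=y'-2Lc(1-2F_k)$. Since $H'=y(y''/y+4Lc)$ has at most two zeros, $\Psi$ has at most three interior critical points. Moreover, $\Psi$ vanishes at both endpoints and is negative near them, because $H(0)<0<H(\pi/2)$. Two components of $\{\Psi>0\}$ would require five critical points, so there is at most one.

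*Reduction to neighboring thresholds.* Let $U_k$ be the open interval $\{p:\eta_k(p)>2/\pi\}$. By Eq. (S1) and symmetry, $U_1$ reaches $0$ and $U_L$ reaches $1$. Part (a) follows if $U_k\cap U_{k+1}\ne\emptyset$ for all $1\le k<L$, since the union is then all of $(0,1)$. By symmetry we may assume $m=k/L\le1/2$.

Parametrize $p$ by $p/q=e^{-\tau}m/(1-m)$, and define

$$u=\frac1{k(1-m)},\quad P=\Pr(S=k),\quad R=\frac{2\pi P^2}{u},\quad \alpha=2F_k-1,\quad\beta=1-2F_{k+1}.$$

From $G_k=kqP$ and $G_{k+1}=(L-k)pP$ we obtain

$$\frac\pi2\eta_k=\frac{Re^{\tau}}{1-\alpha^2},\qquad \frac\pi2\eta_{k+1}=\frac{Re^{-\tau}}{1-\beta^2},\qquad\alpha+\beta=2P.\tag{S2}$$

At $\tau=0$, fact (ii) gives $\beta\ge\alpha$. Since $\alpha+\beta>0$, we have $\beta\ge|\alpha|$, and so

$$\eta_{k+1}(m)\ge\eta_k(m).\tag{S3}$$

*The case $k=1$.* Put $n=L-1$ and $x=e^{-\tau}$. Expanding the binomial probabilities gives

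$$\frac1{\eta_1}=1+xT,\qquad\frac1{\eta_2}=\Big(1+\frac1n+\frac1x\Big)T,\qquad T=\sum_{i=1}^n\frac{n(n-1)\cdots(n-i+1)}{n^i\,(i+1)!}x^{i-1}.\tag{S4}$$

For $n=1$ take $x=1$, so that both reciprocals equal $3/2$. Otherwise take $x=5/6$. For $n=2$ we have $T=41/72$, and both are below $1.54$. For $n\ge3$,

$$T\le\frac12+\Big(1-\frac1n\Big)\frac{e^x-1-x-x^2/2}{x^2}\le0.674-\frac{0.174}n,$$

and both are below $1.562<\pi/2$.

*Estimates for $k\ge2$.* Now $u\le1$. Write $\tau=u\delta$, with $0\le\delta\le\delta_0=0.212$, and set $b=(1-m+m^2)/6\le1/6$. At $\tau=0$, fact (i) gives

$$-\log R\le\frac16\Big(\frac1k+\frac1{L-k}-\frac1L\Big)=ub.$$

As a function of $\tau$, $\log P$ has zero derivative at $0$. Its second derivative is $-Lpq\ge-1/u$, because $p\le m\le1/2$. Therefore

$$R\ge e^{-u(b+\delta^2)}.\tag{S5}$$

Since $\delta_0-\delta_0^2>1/6$, Eq. (S2) shows that the point $\delta=\delta_0$ lies in $U_k$.

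*The case $k\ge2$ and $m\ge1/6$.* Suppose that some $\delta\in[0,\delta_0]$ lies in neither $U_k$ nor $U_{k+1}$. By Eq. (S2),

$$P\le Q:=\tfrac12\Big(\sqrt{1-Re^\tau}+\sqrt{1-Re^{-\tau}}\Big),\qquad 1-R\cosh\tau=Q^2+\frac{R^2\sinh^2\tau}{4Q^2}.$$

The last expression increases with $Q^2$ when $Q^2\ge\frac12R\sinh\tau$. This range contains $P^2=uR/(2\pi)$, because $\sinh\tau\le u\sinh\delta_0<u/\pi$. Replacing $Q$ by $P$ gives

$$\frac1R\ge1+u\Big(\frac1{2\pi}+\frac\pi2\delta^2\Big).$$

On the other hand, $b\le31/216$ and $u(b+\delta^2)\le0.19$. Since $e^z\le1+1.102z$ on $[0,0.19]$, Eq. (S5) gives

$$\frac1R\le1+u(0.1582+1.102\,\delta^2).$$

These bounds contradict each other, as $1/(2\pi)>0.159$.

Thus $U_k$ and $U_{k+1}$ cover the segment $0\le\delta\le\delta_0$. The end $\delta=0$ lies in $U_{k+1}$ by Eq. (S3), and the other end lies in $U_k$. Both sets are open and the segment is connected, so they intersect.

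*The case $k\ge2$ and $m\le1/6$.* Here $u\le3/5$, and we show that $\delta_0$ also lies in $U_{k+1}$. Put $a=0.652\sqrt{1-m}\ge0.595$. Facts (i), (iii), and (iv) give

$$\beta|_{\delta=0}\ge2(1-\theta_k)\Pr(S_\infty=k)\ge\sqrt{2u/\pi}\;a\,e^{-u/12}.$$

Using $p/m\ge e^{-\tau}$ and Eq. (S5), we also have

$$\frac{d\beta}{d\delta}=2uG_{k+1}=\frac{2pP}{m}\ge\sqrt{2u/\pi}\;e^{-u[\delta+(b+\delta^2)/2]}.$$

The bracket averages to less than $0.197$ over $[0,\delta_0]$. Two applications of Jensen's inequality give, at $\delta=\delta_0$,

$$\beta\ge\sqrt{2u/\pi}\,\big(ae^{-u/12}+\delta_0e^{-0.197u}\big)\ge\sqrt{2u/\pi}\,(a+\delta_0)\,e^{-0.114u}.$$

By Eqs. (S2) and (S5), it suffices to show $\beta^2>1-e^{-uX}$, where $X=b+\delta_0+\delta_0^2\in[0.400,0.424]$. The inequality $1-e^{-z}\le ze^{-z/2+z^2/24}$ for $z\ge0$, together with $u\le3/5$, gives

$$1-e^{-uX}\le uXe^{-0.2u+0.0027}\le1.02\,uXe^{-0.228u}.$$

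It remains to check that $\frac2\pi(a+\delta_0)^2>1.02X$. The left side is concave in $m$ and the right side is convex, so the endpoints suffice. At $m=0$ the left side exceeds $0.475$ and the right side is below $0.433$. At $m=1/6$ the corresponding bounds are $0.414$ and $0.409$. This proves (a).

*Thresholding at the mean.* The threshold $k$ is used when $(k-1)/L<\rho\le k/L$. By the interval property, we need only check the ends of this range. At $p=0$ and $p=1$ the relevant efficiency tends to one. By symmetry and Eq. (S3), it remains to show $\eta_k(k/L)>1/(e-1)=0.58197\ldots$ for $k\le L/2$.

For $k=1$, Eq. (S4) with $x=1$ gives $1/\eta_1=1+T<e-1$, with convergence as $L\to\infty$. For $k\ge2$ we have $ub\le1/(4k)$, so

$$\eta_k\ge\frac2\pi\,\frac{e^{-1/(4k)}}{1-\alpha^2}.$$

This exceeds $0.585$ when $k\ge3$. When $k=2$, fact (iii) gives $\alpha\ge1-6e^{-2}$, and the bound exceeds $0.5823$. This proves (b).

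*Unequal densities.* Let $Y$ have a log-concave distribution on $\{0,\dots,n\}$. Log-concavity gives $\mathbb E[Y-j\mid Y\ge j]\le\mathbb EY$. Multiplying by $\Pr(Y\ge j)$ and summing over $j\ge1$ gives $\mathbb E[Y(Y-1)]\le2(\mathbb EY)^2$, that is, $\operatorname{Var}Y\le\mathbb EY(1+\mathbb EY)$.

A sum $S$ of independent Bernoulli variables is log-concave. Put $k=\lceil\mathbb ES\rceil$ and

$$h=k-\mathbb ES,\qquad a=\mathbb E[S\mid S\ge k]-\mathbb ES,\qquad b=\mathbb ES-\mathbb E[S\mid S<k].$$

Then $Fa=(1-F)b$, the variance of $\mathbb E[S\mid B]$ is $ab$, and the efficiency is $ab/\sigma^2$. Apply the variance bound to $S-k$ given $B=1$, and to $k-1-S$ given $B=0$. This yields

$$\sigma^2-ab\le F(a-h)(a-h+1)+(1-F)(b+h-1)(b+h)=ab-h(1-h).$$

The efficiency is therefore at least $1/2$.

For two layers with densities $\varepsilon$ and $1-\varepsilon$, both thresholds have efficiency $1/[2-2V(\varepsilon)]$, which tends to $1/2$ as $\varepsilon\to0$. The argument that thresholds are optimal applies unchanged. This proves (c). ∎

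### Comparison of Aggregated and Unaggregated Layers

We prove Theorem 2 by comparing the two observations of a single pair and then replacing pairs one at a time. This is the "less noisy" comparison of Körner and Marton, in the quadratic form of Makur and Polyanskiy [18]. Polyanskiy and Wu applied it to SBMs with an erasure channel as the reference [19]. Here we need a two-sided estimate that is uniform in $L$ and $\rho$.

Put $\epsilon=\chi^{1/3}$, which is small when $C$ is large. All implied constants are absolute. When the number of layers on the right of Eq. (5) is at least $L$, that bound is the data-processing inequality. We therefore consider only $\ell\le L$.

Let $W$ be an observation of one pair, and let $W_\mu$ be its distribution when $p$ has distribution $\mu$. For distributions $\mu,\nu,\omega$ on $[p_-,p_+]$ with means $p_\mu,p_\nu,p_\omega$, define

$$J_W=\sum_y\frac{[W_\mu(y)-W_\nu(y)]^2}{W_\omega(y)},\qquad h=|p_\mu-p_\nu|\sqrt{\frac{L}{V(p_\omega)}},\qquad r=\|\mu-\nu\|_{\rm TV}\frac{L\Delta^2}{V(p_\omega)}.$$

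We always have $r\le\chi$. If $\mu$ and $\nu$ are supported on $\{p_-,p_+\}$, then also $r\le h\sqrt\chi$. We claim that

$$J_W=wh^2+O(\epsilon h^2+hr+r^2),\tag{S6}$$

where $w=\ell/L$ for $\ell$ layers and $w=\eta$ for the chosen threshold. For an arbitrary rule we claim the upper bound in Eq. (S6), with $w=\kappa$.

*Two regimes.* Let $v$ be the denominator in Eq. (3). In regime I we have $\Delta\le\epsilon v$, so $V(p)=(1+O(\epsilon))v$ throughout the interval.

In regime II we have $\Delta>\epsilon v$, which gives $L\Delta<\epsilon^2$ and $Lv<\epsilon$. After exchanging edges and nonedges if necessary, $Lp_+\le3\epsilon$. Equation (S1) then gives $\eta_1=1-O(\epsilon)$ throughout the interval. For $k\ge2$, Cauchy–Schwarz gives

$$G_k^2\le F_k\,\mathbb E[S^2\mathbf 1\{S\ge2\}]\le2F_k(Lp)^2,$$

so $\eta_k=O(\epsilon)$. Both thresholds in the theorem therefore equal $1$ in this regime.

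*A reference distribution.* Let $P_p$ be the distribution of $L$ independent entries with mean $p$, and let $P_\omega$ be its mixture under $\omega$. There is a point $\bar p\in[p_-,p_+]$ such that

$$V(\bar p)=(1+O(\epsilon))V(p_\omega),\qquad P_\omega\ge(1-O(\epsilon))P_{\bar p}.\tag{S7}$$

In regime I, let the log-odds of $\bar p$ be the $\omega$-average of the log-odds of $p$. Then $\int\log(P_p/P_{\bar p})\,d\omega$ does not depend on the observation. It equals its mean under $P_{\bar p}$, which is $-\int D(P_{\bar p}\|P_p)\,d\omega\ge-\chi$, where $D$ is relative entropy. Jensen's inequality gives $P_\omega\ge e^{-\chi}P_{\bar p}$. In regime II, take $\bar p=p_\omega$ and use $\int p^jq^{L-j}d\omega\ge p_\omega^j(1-p_+)^L$.

*Unaggregated layers.* Keep the first $n\le L$ entries $a_1,\dots,a_n$, with sum $S_n$. For these entries,

$$\frac{P_p}{P_{\bar p}}=\prod_{l\le n}\Big[1+\frac{(p-\bar p)(a_l-\bar p)}{V(\bar p)}\Big].$$

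The terms in the expansion of this product are orthogonal under $P_{\bar p}$. Consequently,

$$\frac{P_\mu-P_\nu}{P_{\bar p}}=(p_\mu-p_\nu)\frac{S_n-n\bar p}{V(\bar p)}+\mathcal R,\tag{S8}$$

where $\mathcal R$ has mean zero and

$$\mathbb E_{\bar p}\mathcal R^2\le4\|\mu-\nu\|_{\rm TV}^2\sum_{j\ge2}\frac1{j!}\Big(\frac{L\Delta^2}{V(\bar p)}\Big)^j=O(r^2).$$

With Eq. (S7), this gives the upper bound in Eq. (S6). For the lower bound with $n\ge1$, Cauchy–Schwarz gives $J_W\ge n^2(p_\mu-p_\nu)^2/\operatorname{Var}_\omega S_n$, and $\operatorname{Var}_\omega S_n\le nV(p_\omega)(1+\chi)$. Between consecutive integers, $J_W$ is linear in $\ell$. This proves Eq. (S6) for all $\ell\le L$.

*Binary rules.* We may assume that $B$ is not constant. With $F_\mu=\int F\,d\mu$, we have $J_W=(F_\mu-F_\nu)^2/V(F_\omega)$. Multiplying Eq. (S8), for $n=L$, by $B-F(\bar p)$ and averaging gives

$$\frac{|F_\mu-F_\nu|}{\sqrt{V(F(\bar p))}}=(1+O(\epsilon))\sqrt{\eta_g(\bar p)}\,h+O(r).$$

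Equation (S7) gives $V(F_\omega)\ge(1-O(\epsilon))V(F(\bar p))$. It remains to prove $\eta_g(\bar p)\le\kappa+O(\epsilon)$ for all rules and, for the chosen threshold,

$$\eta_g(\bar p)=\eta+O(\epsilon),\qquad V(F_\omega)\le(1+O(\epsilon))V(F(\bar p)).\tag{S9}$$

In regime II, the statements about efficiency follow from $\eta_1=1-O(\epsilon)$. The last statement holds because $F=1-q^L$ is concave and $O(\epsilon)$.

In regime I, let $c=G/[\sigma\sqrt{V(F)}]$, so that $c^2=\eta_g$. Let primes denote derivatives in $t=\log(p/q)$. With $X=S-Lp$, we have $G'=\mathbb E[(B-F)X^2]$ and

$$c'=\frac{G'}{\sigma\sqrt{V(F)}}-\frac{(1-2p)c}2-\frac{(1-2F)\,cG}{2V(F)}.$$

Since $\mathbb EX^4\le3\sigma^4+\sigma^2$, we have $\|X\|_4^2\le\sigma(1+2\sigma)$. By Cauchy–Schwarz, the first term is at most $1+2\sigma$ in absolute value. Hölder's inequality and $\mathbb E|B-F|^{4/3}\le2V(F)$ give $G^2\le\|X\|_4^2[2V(F)]^{3/2}$, and hence

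$$|cG|/V(F)\le3(1+2\sigma).\tag{S10}$$

Thus $c'=O(1+\sigma)$. Across the interval, $\int(1+\sigma)\,dt\le\Delta/v+\sqrt\chi\le2\epsilon$. It follows that $\eta_g(p)=\eta_g(\rho)+O(\epsilon)$ throughout, which gives both statements about efficiency.

For the chosen threshold, Theorem 1 now implies $c\ge1/2$ throughout. By Eq. (S10), $[\log V(F)]'=O(1+\sigma)$, so $V(F)$ varies by a factor $1+O(\epsilon)$. Since $F_\omega=F(p)$ for some $p$ in the interval, Eq. (S9) follows. This completes the proof of Eq. (S6).

*From one pair to the network.* Each inequality in the theorem compares observations $W$ and $W'$ whose coefficients $w$ differ by $\gamma$, with $W$ having the larger one. For large $C$, Eq. (S6) gives

$$J_W-J_{W'}\ge\tfrac12\gamma h^2-O(hr+r^2)\ge-O(\chi^2/\gamma).$$

In the two-valued case $r\le h\sqrt\chi$, so the difference is nonnegative. Taylor's formula gives

$$D(W_\mu\|W_\nu)=\int_0^1(1-s)\,J_W\big|_{\omega=s\mu+(1-s)\nu}\,ds.$$

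Take $\nu$ to be the distribution of $p_{ij}$ and $\mu$ its distribution given $Z$, and average over $Z$. We obtain $I(Z;W)\ge I(Z;W')-O(\chi^2/\gamma)$ for every joint distribution of $Z$ and $p_{ij}$.

The same inequality holds conditionally on the observations of all other pairs, because conditioning changes only that joint distribution. By the chain rule, replacing $W'$ by $W$ at one pair loses at most $O(\chi^2/\gamma)$, and loses nothing in the two-valued case. Summing over pairs proves Theorem 2. ∎

### Detectability for General Block Matrices

For the Corollary, let $\mathcal D$ and $\mathcal D'$ be two of the data sets being compared, with $I(Z;\mathcal D')\le I(Z;\mathcal D)+E$ and $E=O(1)$. It suffices to show that undetectability from $\mathcal D$ implies undetectability from $\mathcal D'$ along any subsequence. We use a standard passage from pairs to larger sets of nodes [20].

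Let $\phi_a>0$ be the probability of label $a$. Draw $c'$ from the posterior given $\mathcal D$, conditionally independently of $c$, and put

$$Q=\frac1N\sum_i\frac{\mathbf 1\{c_i=c_i'\}}{\phi_{c_i}}.$$

For fixed $n$, exchangeability gives $\mathbb EQ^n=1+I_n+o(1)$. Here $I_n$ is the expected chi-squared divergence of the posterior of $(c_1,\dots,c_n)$ from its prior.

Undetectability and Pinsker's inequality give $I_1,I_2\to0$. The bounded variable $Q$ therefore tends to one in probability. Hence $I(c_1,\dots,c_n;\mathcal D)\le I_n\to0$ for every $n$. Since the labels are independent,

$$nI(c_1,c_2;\mathcal D')\le I(c_1,\dots,c_{2n};\mathcal D')\le E+o(1).$$

Letting $N\to\infty$ and then $n\to\infty$ proves the Corollary. ∎

### Detectability for Two Equal Communities

Write the labels as $x_i=\pm1$, and let layer $l$ have edge probabilities $\rho_l+x_ix_j\Delta_l/2$. Put $\lambda_l=N\Delta_l^2/[4V(\rho_l)]$ and $\lambda=\sum_l\lambda_l$. We first verify that the limit is $\lambda=1$. This is known in its main cases [6–8]. We adapt the arguments of Refs. [21,22] to obtain it uniformly in the parameters. By symmetry, undetectability is equivalent to $M=\mathbb E[x_1x_2\mid\text{data}]$ tending to zero in probability.

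*Below the limit.* Take likelihood ratios with respect to independent edges with means $\rho_l$. Let $z_i$ be independent uniform signs and $\xi=N^{-1/2}\sum_iz_i$. For $\lambda<1$,

$$(\mathbb E|M|)^2\le\mathbb E\Big[z_1z_2\prod_{i<j}\prod_l\Big(1+\frac{\lambda_lz_iz_j}N\Big)\Big]\le\mathbb E\big[z_1z_2e^{\lambda\xi^2/2}\big]\le\frac{(1-\lambda)^{-3/2}}{N-1}.$$

The first step is Cauchy–Schwarz. The second compares coefficients, since every monomial in the $z_i$ has nonnegative mean. The third replaces $z_1z_2$ by its symmetrization $(\xi^2-1)/(N-1)$ and bounds the even moments of $\xi$ by Gaussian moments.

*Above the limit.* Omit layers with $\Delta_l=0$, and set

$$Y_{ij}=\sum_l\frac{\lambda_l}{\lambda}\,\frac{2(A^{(l)}_{ij}-\rho_l)}{\Delta_l}.$$

Then $\mathbb E[Y_{ij}\mid x]=x_ix_j$ and $\mathbb EY_{ij}^2\le N/\lambda+1$. Let $H$ be the average of $\prod Y_{ij}$ over self-avoiding paths of length $n=\lceil\log^2N\rceil$ from node 1 to node 2 in the complete graph. We have $\mathbb E[Hx_1x_2]=1$.

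Two paths sharing $j$ edges have product moment at most $(N/\lambda+1)^j$, because the shared edges form a forest and so carry independent signs. Put $\zeta=(N/\lambda+1)/(N-n)$. If $\liminf\lambda>1$, then $\limsup\zeta<1$.

Fix one path and choose the other uniformly. The event that they coincide contributes at most $N\zeta^n$. Otherwise their shared edges form an initial run and a final run, either of which may be empty, and $i$ interior runs. Given its length, each interior run has at most $2n^2$ placements in the two paths. Runs with $j$ edges in total prescribe $j+i$ interior nodes of the second path, an event of probability at most $(N-n)^{-j-i}$. Therefore

$$\mathbb EH^2\le N\zeta^n+\frac1{(1-\zeta)^2}\sum_{i\ge0}\Big[\frac{2n^2}{(N-n)(1-\zeta)}\Big]^i=O(1).$$

Cauchy–Schwarz gives $\mathbb EM^2\ge1/\mathbb EH^2$, so the communities are detectable.

*Binary aggregates.* A binary aggregate is a one-layer SBM. Its parameter is $\hat\lambda=NJ_W/4$, where $\mu$ and $\nu$ are the point masses at $p_\pm$ and $\omega$ is their average. In this case $h^2=4\lambda/N$.

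If $v\ge V(\rho)/\sqrt N$, then $\chi\to0$. Equation (S6) gives $\hat\lambda=\eta\lambda+o(1)$ for the two thresholds, and $\hat\lambda\le\kappa\lambda+o(1)$ for every rule.

Otherwise $\Delta\ge V(\rho)$ for large $N$, since $V(\rho)-v\le\Delta/2$. Hence $LV(\rho)=O(1/N)$, and by symmetry we may assume $L\rho=O(1/N)$. Both thresholds then equal $1$ and $\kappa\to1$. The expansion $1-q^L=(1+o(1))Lp$ gives $\hat\lambda=\lambda+o(1)$. Undetectability for every rule when $\limsup\lambda<1$ follows from the result for the full multiplex network. This proves Theorem 3.

For fixed unequal densities with $\Delta_l=tV(\rho_l)$, we have $\lambda=Nt^2\sigma^2/4$. The two edge probabilities of an aggregate differ by $tG+O(t^2)$, so $\hat\lambda=\eta_g\lambda+o(1)$ for bounded $\lambda$. Theorem 1(c) then gives the factor $\sqrt2$ stated in the main text. ∎
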